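# On Transition Invariants in Linear Arithmetic and Multiphase Ranking Functions for Single-Path Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiphase-linear ranking functions (MΦRFs) are known to subsume several other termination arguments for single-path loops given by non-strict linear constraints with rational coefficients. We ask whether *any* well-founded order expressible in linear arithmetic does better. When variables range over the rationals or the reals, the answer is no. A loop is contained in such an order if and only if it has a MΦRF. The same holds for disjunctive transition invariants with arbitrary well-founded disjuncts in linear arithmetic, even if the floor function is allowed. Consequently, every such argument implies a linear iteration bound, and deciding whether one exists is coNP-complete. Over the integers, the equivalence holds for loops that are closed under scaling up, and fails in general. We also study the depth of the resulting MΦRF over the rationals. If on every transition one of $k$ affine functions moves in the direction of zero, then depth $2^k-1$ suffices, and this is optimal for every $k$. This improves the known bound of $3^k$ for loops covered by $k$ linearly ranked relations, and shows that transition invariants can need exponentially fewer components than MΦRFs.

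## 1 Introduction

Most termination proofs compare a program with a relation that is already known to have no infinite chains. A ranking function, for instance, induces a well-founded order on states, and one checks that every transition descends in it. An automatic prover has to fix a family of such relations in advance, and we would like to know when a richer family allows it to handle more programs.

We consider *single-path linear-constraint loops* (SLC loops), in which one conjunction of non-strict linear inequalities relates the current state to the next, primed, state. Two examples are

$$\texttt{while } (x\ge 0)\ \texttt{ do } x'=x+y,\ y'=y-1 \tag{1}$$

$$\texttt{while } (x\ge y,\ y\ge 1)\ \texttt{ do } x'=2x,\ y'=3y \tag{2}$$

Variables range over the rationals unless we say otherwise.

**Types of termination arguments.** Loop (1) has the *multiphase ranking function* (MΦRF) $\langle y+1,x\rangle$. The first component always decreases, and the second decreases once the first is negative. Loop (2) terminates as well, but has no MΦRF [12].

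Many other arguments can be assembled from linear functions. Leike and Heizmann [12] describe piecewise, lexicographic and parallel templates, and ways to compose them. A *disjunctive transition invariant* (DTI) [13, 4] covers the transitive closure of the loop by finitely many well-founded relations. Typically each of these is given by a linear ranking function, but the proof rule does not require it.

Ben-Amram and Genaim [2] proved that, for SLC loops, lexicographic-linear ranking functions are no stronger than MΦRFs. They also found a MΦRF for each of 25 terminating loops that had been collected to illustrate the need for transition invariants. This suggests a question that does not refer to any particular template:

> Is there a SLC loop without a MΦRF whose termination can be proved by some well-founded order, or some DTI, written in linear arithmetic?

Here the reason why the relations are well-founded is unrestricted. A disjunct may, for example, be the transition relation of loop (2).

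**Equivalence and complexity.** We show that over the rationals and the reals there is no such loop (Theorem 4.3). This remains true if formulas may use the floor function, and hence congruences, and if the loop may first be unrolled. In particular, lexicographic tuples of piecewise-linear functions, continuous or not, prove nothing that MΦRFs do not. Combined with [2] and [16], the theorem shows that all these arguments imply a linear iteration bound, and that their existence is coNP-complete. For general programs, in contrast, the bounds obtained from DTIs are Ackermannian in the number of disjuncts [8].

Over the integers, we prove the equivalence for Presburger DTIs when every constraint has the form "linear form $\ge$ non-negative constant" (Theorem 5.1). An example shows that it does not extend to all integer loops.

**Depth.** The closest earlier result is due to Zhao, Zhao and Gan [16, Theorem 19], who settled a conjecture of [3]: a rational or real SLC loop covered by $k$ *linearly ranked* relations has a MΦRF of depth at most $3^k$. Their theorem cannot be applied to general DTIs, whose disjuncts need not have any finite linearly ranked cover (Example 6.8).

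In the linearly ranked case we lower the bound to $2^k-1$, under a weaker hypothesis: on each transition, one of $k$ affine functions moves in the direction of zero, from either side (Theorem 6.3). For this hypothesis the bound is exact (Theorem 6.6). For DTIs with $k$ linearly ranked disjuncts, it follows that the worst-case depth lies between $2^{\lfloor k/2\rfloor}-1$ and $2^k-1$. We know of no earlier super-linear lower bound in terms of $k$.

**Related techniques.** Writing a loop in terms of its displacement $\mathbf x'-\mathbf x$ comes from [1]. Genaim [9] removes expanding directions by a quotient in order to decide the existence of MΦRFs for affine loops. Karimov, Ouaknine and Worrell [11] use quotients, polynomial runs and multipliers indexed by growth rates to decide termination. Polynomial certificates for MΦRFs are used in [16].

Our Section 3 is close in spirit to these works, and to the local-global principle for positive polynomial solutions of linear equations [6, 5]. We include its proofs to keep the article self-contained. The main new step is Lemma 4.2. For a loop without a MΦRF, it constructs an infinite sequence of states whose consecutive pairs cannot be distinguished, by given formulas, from the two ends of a finite run.

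Section 2 fixes the definitions. Section 3 treats loops without expanding directions, and Section 4 proves the equivalence. Section 5 considers integer variables, Section 6 proves the depth bounds, and Section 7 concludes.

## 2 Preliminaries

This section defines the loops and the termination arguments that we compare, and collects some facts about linear inequalities.

### 2.1 Single-Path Linear-Constraint Loops

We identify a SLC loop over $n$ variables with its transition polyhedron, written as

$$\mathcal Q=\{(\mathbf x,\mathbf x')\in\mathbb Q^{2n}\mid A\mathbf x+B(\mathbf x'-\mathbf x)\ge \mathbf c\}, \tag{3}$$

where $A,B\in\mathbb Q^{r\times n}$ and $\mathbf c\in\mathbb Q^r$. We abbreviate $(\mathbf x,\mathbf x')$ to $\mathbf x''$. The corresponding integer loop is $I(\mathcal Q)=\mathcal Q\cap\mathbb Z^{2n}$.

A *run* is a sequence of states whose consecutive pairs belong to $\mathcal Q$. A *polynomial run* is an infinite run $\mathbf q(0),\mathbf q(1),\dots$ with $\mathbf q\in\mathbb Q[t]^n$. We write $\mathcal Q^m$ for the $m$-fold composition of $\mathcal Q$, and $\mathcal Q^+=\bigcup_{m\ge1}\mathcal Q^m$.

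### 2.2 Ranking Functions and Transition Invariants

Affine functions have rational coefficients. For a function $f$ on states, let $\Delta f(\mathbf x'')=f(\mathbf x)-f(\mathbf x')$.

**Definition 2.1.** A tuple $\langle f_1,\dots,f_d\rangle$ of affine functions is a *MΦRF of depth $d$* if every transition has an index $i$ such that $f_i(\mathbf x)\ge0$, $f_j(\mathbf x)\le 0$ for $j<i$, and $\Delta f_j(\mathbf x'')\ge1$ for $j\le i$. It is a *nested ranking function* if every transition satisfies

$$f_d(\mathbf x)\ge0,\qquad \Delta f_i(\mathbf x'')+f_{i-1}(\mathbf x)\ge1\quad(1\le i\le d), \tag{4}$$

where $f_0=0$. The empty tuple is regarded as both for the empty loop, and for no other loop.

We use three results of [2].

- A nested ranking function is a MΦRF, and a rational loop with a MΦRF of depth $d$ has a nested ranking function of depth at most $d$.
- A rational loop with a lexicographic-linear ranking function of depth $d$ has a MΦRF of depth at most $d$.
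- A rational or integer loop with a MΦRF performs $O(1+\|\mathbf x_0\|_\infty)$ iterations from a state $\mathbf x_0$.

A *term* is built from variables and rational constants by addition, multiplication by rational constants, and the floor function. A relation is *definable* if it is a Boolean combination of inequalities $t\ge0$, where $t$ is a term. Allowing quantifiers, over all numbers or over the integers, gives the same class [15]. A function is definable if its graph is. A relation $T$ is *well-founded* if there is no infinite sequence with $(\mathbf x_s,\mathbf x_{s+1})\in T$ for all $s$.

**Definition 2.2.** A *DTI* for $\mathcal Q$ is a finite family of well-founded relations, called disjuncts, whose union contains $\mathcal Q^+$. It is *definable* if all disjuncts are. A *linearly ranked* relation is one of the form
$$T(f)=\{\mathbf x''\mid f(\mathbf x)\ge0,\ \Delta f(\mathbf x'')\ge1\}$$
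with $f$ affine.

### 2.3 Linear Inequalities and Polynomials

We use Farkas' lemma, the fact that a polyhedral cone is finitely generated, and Stiemke's theorem [14]. The last states that if $P\mathbf v\ge0$ implies $P\mathbf v=0$, then $pP=0$ for some row vector $p$ with all entries positive. All three follow from Fourier–Motzkin elimination, and hold over every ordered field.

We also use the univariate case of Pólya's theorem [10, §2.24]: if a polynomial $p$ is positive on $(0,\infty)$, then $(1+z)^Lp(z)$ has non-negative coefficients for all large $L$.

Both of our constructions of ranking functions end with the following lemma.

**Lemma 2.3.** *Suppose that $\mathcal Q$ satisfies finitely many inequalities $u_j(\mathbf x)-\Delta v_j(\mathbf x'')\ge c_j$, with $u_j,v_j$ affine. Let $p_j\in\mathbb Q[z]$ have non-negative coefficients and degree at most $d$, and assume*
$$\sum_j p_j(z)\,(u_j+zv_j)=0,\qquad \sum_j p_j(0)\,c_j>0 .$$
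*Then $\mathcal Q$ has a nested ranking function of depth $d$.*

*Proof.* Let $p_{ji}$ be the coefficient of $z^i$ in $p_j$, and put
$$U_i=\sum_jp_{ji}u_j,\qquad V_i=\sum_jp_{ji}v_j,\qquad s_i=\sum_jp_{ji}c_j.$$
After scaling, $s_0=1$. Comparing coefficients gives $U_0=0$, $V_d=0$, and $V_i=-U_{i+1}$ for $i<d$. Setting $U_{d+1}=0$, we obtain on $\mathcal Q$
$$U_i(\mathbf x)+\Delta U_{i+1}(\mathbf x'')\ge s_i\qquad(0\le i\le d).$$
If $d=0$, this reads $0\ge1$, so $\mathcal Q$ is empty. Otherwise the functions $f_i=U_i+1-s_i$ satisfy (4). ∎

## 3 Loops without Expanding Directions

In this section we prove the base case of our induction: a loop without expanding directions has either a MΦRF or a polynomial run.

Fix a loop as in (3), and let $P(z)=A+zB$. A *null vector* is a row vector $p\in\mathbb Q[z]^r$ with $pP=0$. A vector is called positive if all its entries are.

**Definition 3.1.** A non-zero $\mathbf v\in\mathbb R^n$ is an *expanding direction* if $P(\lambda)\mathbf v\ge0$ for some real $\lambda>0$.

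For a non-empty loop this says that $(\mathbf v,\rho\mathbf v)$, with $\rho=1+\lambda>1$, is a real recession direction of $\mathcal Q$. It corresponds to an eigen-pair of [9]. Loop (1) has no expanding direction, while loop (2) has $(1,0)$.

We first prove two lemmas that supply null vectors locally.

**Lemma 3.2.** *If $\mathcal Q$ has no polynomial run, there is a null vector $\nu$ such that $\nu(0)\mathbf c>0$ and $\nu(z)\ge0$ for all small $z>0$.*

*Proof.* Order the field $\mathbb Q(z)$ by the sign at small positive $z$. The cone $\{\nu\in\mathbb Q(z)^r\mid\nu\ge0,\ \nu P=0\}$ is generated by finitely many non-zero vectors. Multiply each by a positive field element so that it is polynomial and $\nu(0)\ne0$. Then $\nu(0)\mathbf 1>0$, where $\mathbf 1$ is the all-ones column.

Suppose that $\nu(0)\mathbf c\le0$ for every generator. For a large integer $C$, every generator then satisfies $\nu(\mathbf c-Cz\mathbf 1)<0$, because the constant coefficient is non-positive and the coefficient of $z$ is negative. By Farkas' lemma there is $\mathbf w\in\mathbb Q(z)^n$ with
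$$P\mathbf w\ge\mathbf c-Cz\mathbf 1 .$$

Expand $\mathbf w$ at $0$ as a Laurent series $\sum_{j\le e}\mathbf w_jz^{-j}$, where $e\ge0$, and let $\mathbf w_{e+1}=0$. Put
$$\mathbf g_0=A\mathbf w_0+B\mathbf w_1-\mathbf c,\qquad \mathbf g_j=A\mathbf w_j+B\mathbf w_{j+1}\quad(1\le j\le e).$$
These are the coefficients of $z^0,\dots,z^{-e}$ in $P\mathbf w-\mathbf c+Cz\mathbf 1$. Hence, in each row, the first non-zero entry among $\mathbf g_e,\dots,\mathbf g_0$, if there is one, is positive.

Now $\mathbf q(t)=\sum_{j=0}^e\binom tj\mathbf w_j$ satisfies
$$A\mathbf q(t)+B(\mathbf q(t+1)-\mathbf q(t))-\mathbf c=\sum_{j=0}^e\binom tj\mathbf g_j,$$
which is non-negative for large $t$. A shift of $\mathbf q$ is therefore a polynomial run, a contradiction. ∎

**Lemma 3.3.** *If $\mathcal Q$ has no expanding direction, then for every $\lambda\in[0,\infty]$ there is a null vector $\pi_\lambda$ that is positive at all points of $(0,\infty)$ in some neighbourhood of $\lambda$.*

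*Proof.* For $\lambda=0$, order $\mathbb Q(z)$ as above. If $P\mathbf w\ge0$, then $P(t)\mathbf w(t)\ge0$ for all small real $t>0$. By assumption $\mathbf w(t)=0$ for these $t$, so $\mathbf w=0$. Stiemke's theorem gives a positive solution of $\pi P=0$, and we multiply it by the square of a common denominator. For $\lambda=\infty$, do the same with the order given by the sign at large $z$.

Let $0<\lambda<\infty$. Stiemke's theorem gives a positive real vector $p$ with $pP(\lambda)=0$. Moreover, $P(\lambda)$ is injective, so it has a left inverse $E$. For constant matrices $\tilde p,\tilde E$ of the same shapes as $p,E$, define
$$\delta=\det(\tilde EP),\qquad \pi=\delta\tilde p-\tilde pP\operatorname{adj}(\tilde EP)\tilde E .$$
Then $\pi$ is polynomial in $z$ and $\pi P=0$. For $(\tilde p,\tilde E)=(p,E)$ we have $\pi(\lambda)=p$. By continuity, sufficiently close rational $\tilde p,\tilde E$ give a null vector that is positive at $\lambda$, and hence near $\lambda$. ∎

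**Theorem 3.4.** *A rational SLC loop without expanding directions has a polynomial run or a MΦRF.*

*Proof.* Assume that there is no polynomial run. Call $b>0$ *admissible* if some null vector $p$ with $p(0)\mathbf c>0$ is positive on $(0,b]$. The vector $\nu+z\pi_0$ shows that all small $b$ are admissible.

We show how to extend the interval. Let $p$ be a witness for $b$, and let $\pi$ be a null vector that is positive on $J=[a,b']$ or on $J=[a,\infty)$, where $0<a<b<b'$. Choose a rational $\theta\in(a,b)$ and consider
$$p+(z/\theta)^L\pi .$$
For $L\ge1$ this null vector agrees with $p$ at $0$. For large $L$ it is positive on $(0,b]\cup J$:

- On $(0,a]$, the entries of $p$ are at least $\kappa z^e$ for some $\kappa>0$ and $e$. Since $\pi$ is bounded there and $z/\theta\le a/\theta<1$, the first summand dominates.
- On $[a,b]$, both summands are positive.
- On the rest of $J$, the entries of $\pi$ are bounded below by a positive constant and those of $p$ grow at most polynomially. Since $z/\theta\ge b/\theta>1$, the second summand dominates.

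If the admissible numbers had a finite supremum $\lambda$, extending by $\pi_\lambda$ would give a larger admissible number. So they are unbounded, and one extension by $\pi_\infty$ gives a null vector $p$ that is positive on $(0,\infty)$ and has $p(0)\mathbf c>0$.

By Pólya's theorem we may assume that $p$ has non-negative coefficients. Now apply Lemma 2.3 to the rows of (3), with $u_j(\mathbf x)=A_j\mathbf x$ and $v_j(\mathbf x)=B_j\mathbf x$. ∎

## 4 MΦRFs vs Definable Transition Invariants

In this section we prove that MΦRFs and definable DTIs have the same power for rational SLC loops. We begin by describing what a fixed set of formulas can observe.

Let $\Phi$ be a finite set of rational linear forms on $\mathbb Q^{2n}$, and let $N$ be a positive integer. Write $\mathbf x''\approx\mathbf y''$ if

- $\mathbf x''-\mathbf y''\in N\mathbb Z^{2n}$, and
- for each $\varphi\in\Phi$, the values $\varphi(\mathbf x'')$ and $\varphi(\mathbf y'')$ are equal, or both greater than $N$, or both less than $-N$.

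**Lemma 4.1.** *For definable relations $T_1,\dots,T_k$ there are $\Phi$ and $N$ such that each $T_i$ is a union of $\approx$-classes.*

*Proof.* By induction on terms, each term is a sum $\varphi+\beta$, where $\varphi$ is a rational linear form and $\beta$ is bounded and invariant under translation by $N\mathbb Z^{2n}$, for some $N$. For the floor function, note that the fractional part of $\varphi+\beta$ is invariant once $N$ is replaced by a multiple with $\varphi(N\mathbb Z^{2n})\subseteq\mathbb Z$.

Let $\Phi$ consist of the forms $\varphi$ of the terms that define the $T_i$. Let $N$ be a common multiple of their periods that exceeds all the bounds on $|\beta|$. Each of these terms then has a constant sign on every $\approx$-class. ∎

To see how the lemma will be used, consider loop (2). For a large $m$ it has runs of length $m$ whose ends satisfy $1\ll y\ll y'\ll x\ll x'$. A fixed formula cannot compare the large ratios $x'/x=2^m$ and $y'/y=3^m$. If it accepts this pair, it also accepts pairs in which the two ratios are equal, and such pairs can be chained forever.

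In general, expanding directions may be irrational, while we need rational states with prescribed residues. For a real vector $\mathbf g$, let $\langle\mathbf g\rangle$ be the space of rational vectors annihilated by every rational linear form that annihilates $\mathbf g$. Write $\mathbf g=\sum_i\theta_i\mathbf g_i$ with rational vectors $\mathbf g_i$ and reals $\theta_i$ that are linearly independent over $\mathbb Q$. Then $\langle\mathbf g\rangle$ is the span of the $\mathbf g_i$. This gives two properties, the second by approximating the $\theta_i$ with rationals and clearing denominators.

- **(H1)** $\langle\theta\mathbf g\rangle=\langle\mathbf g\rangle$ for real $\theta\ne0$, and $F\langle\mathbf g\rangle=\langle F\mathbf g\rangle$ for every rational linear map $F$.
- **(H2)** Given finitely many rational linear forms, there is an integer vector in $\langle\mathbf g\rangle$ on which they have the same signs as on $\mathbf g$.

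**Lemma 4.2.** *Let $\mathcal Q$ be a rational SLC loop without a MΦRF, and fix $\Phi$ and $N$. There is $m_0\ge1$ such that, for every positive multiple $m$ of $m_0$, there are a run $\mathbf y_0,\dots,\mathbf y_m$ of $\mathcal Q$ and a sequence*
$$\mathbf x_s=\mathbf q(s)+m^s\mathbf u\qquad(\mathbf q\in\mathbb Q[s]^n,\ \mathbf u\in\mathbb Q^n)$$
*with $(\mathbf x_s,\mathbf x_{s+1})\approx(\mathbf y_0,\mathbf y_m)$ for all large $s$.*

*Proof.* Note that the conclusion implies $\mathbf y_0\equiv\mathbf x_s\equiv\mathbf y_m$ modulo $N\mathbb Z^n$ for large $s$. We use induction on $n$. The loop is non-empty, since it has no MΦRF.

Suppose first that $\mathcal Q$ has a polynomial run $\mathbf q_0$. This includes the case $n=0$. Let $m_0$ be $N$ times a common denominator of the coefficients of $\mathbf q_0$, and put $\mathbf x_s=\mathbf q_0(ms)$. All $\mathbf x_s$ are congruent modulo $N\mathbb Z^n$. Each $\varphi(\mathbf x_s,\mathbf x_{s+1})$ is a polynomial in $s$, so it is constant or tends to $\pm\infty$. Thus the pairs $(\mathbf x_s,\mathbf x_{s+1})$ are eventually all equivalent, and each consists of the two ends of a run of length $m$.

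Otherwise, Theorem 3.4 gives an expanding direction $\mathbf v$, with a factor $\rho>1$.

*The quotient.* Let $W=\langle\mathbf v\rangle\neq\{0\}$. The group $\mathbb Z^n/(W\cap\mathbb Z^n)$ is free. Hence there are integer matrices $h:\mathbb Q^n\to\mathbb Q^{\bar n}$ and $\iota:\mathbb Q^{\bar n}\to\mathbb Q^n$ with $\ker h=W$, $h\iota=\mathrm{id}$ and $\bar n<n$. The set
$$\bar{\mathcal Q}=\{(h\mathbf x,h\mathbf x')\mid(\mathbf x,\mathbf x')\in\mathcal Q\}$$
is a rational SLC loop. It has no MΦRF, since composing one with $h$ would give a MΦRF for $\mathcal Q$.

Let $\Phi_0$ consist of those $\varphi\in\Phi$ with $\varphi(\mathbf v,0)=\varphi(0,\mathbf v)=0$. They vanish on $W\times W$, so they induce forms on $\mathbb Q^{2\bar n}$. For each $\varphi\in\Phi\setminus\Phi_0$, the number $\varphi(\mathbf v,\theta\mathbf v)$ has a fixed sign $\sigma_\varphi\in\{1,-1\}$ for all $\theta\ge\theta_0$, where $\theta_0\ge2$ is a suitable constant.

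Apply the induction hypothesis to $\bar{\mathcal Q}$, the induced forms, and $N$. Let $m_0$ be a multiple of the number it provides, such that $m_0\ge\theta_0$ and $\rho^{m_0}\ge\theta_0$. For a positive multiple $m$ of $m_0$, we obtain a run $\bar{\mathbf y}_0,\dots,\bar{\mathbf y}_m$ and a sequence $\bar{\mathbf x}_s$. We lift them in turn.

*Lifting the run.* Put
$$L=\langle(\mathbf v,\rho\mathbf v)\rangle,\qquad G=\langle(\mathbf v,\rho\mathbf v,\dots,\rho^m\mathbf v)\rangle .$$
By (H1), $L\subseteq W\times W$, and the first projection maps $L$ onto $W$. Also by (H1), every $(\mathbf w_0,\dots,\mathbf w_m)\in G$ has $(\mathbf w_i,\mathbf w_{i+1})\in L$ for all $i$. Finally, the difference $\mathbf w_m-\mathbf w_0$ maps $G$ onto $W$, because $\rho^m\ne1$.

Start with $\mathbf y_0=\iota\bar{\mathbf y}_0$. Given $\mathbf y_i$ with $h\mathbf y_i=\bar{\mathbf y}_i$, choose $(\mathbf t,\mathbf t')\in\mathcal Q$ that maps to $(\bar{\mathbf y}_i,\bar{\mathbf y}_{i+1})$. Choose $(\mathbf w,\mathbf w')\in L$ with $\mathbf w=\mathbf y_i-\mathbf t$, and set $\mathbf y_{i+1}=\mathbf t'+\mathbf w'$. The resulting sequence satisfies
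$$h\mathbf y_i=\bar{\mathbf y}_i,\qquad(\mathbf y_i,\mathbf y_{i+1})\in\mathcal Q+L. \tag{5}$$
Adding an element of $G$ preserves (5). By adding a suitable one, we arrange that
$$\mathbf y_m-\mathbf y_0=\iota(\bar{\mathbf y}_m-\bar{\mathbf y}_0)\in N\mathbb Z^n. \tag{6}$$

By (H2), choose an integer vector $(\mathbf w_0,\dots,\mathbf w_m)\in G$ on which the following forms have the same signs as on $(\mathbf v,\dots,\rho^m\mathbf v)$:

- all entries of $A\mathbf w_i+B(\mathbf w_{i+1}-\mathbf w_i)$, for $0\le i<m$;
- $\varphi(\mathbf w_0,\mathbf w_m)$ and $\varphi(\mathbf w_0,m\mathbf w_0)$, for $\varphi\in\Phi\setminus\Phi_0$. Both of these have sign $\sigma_\varphi$.

Replace each $\mathbf y_i$ by $\mathbf y_i+MN\mathbf w_i$, for a large integer $M$. This preserves (5) and (6).

Consider a constraint of $\mathcal Q$. Its linear part is non-negative at $(\mathbf v,\rho\mathbf v)$. If it is zero there, it vanishes on $L$, and the constraint holds by (5). If it is positive there, it is positive at every $(\mathbf w_i,\mathbf w_{i+1})$, and the constraint holds for large $M$. So for large $M$ the sequence $\mathbf y_0,\dots,\mathbf y_m$ is a run of $\mathcal Q$, and in addition
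$$\sigma_\varphi\,\varphi(\mathbf y_0,\mathbf y_m)>N\qquad(\varphi\in\Phi\setminus\Phi_0). \tag{7}$$

*Lifting the infinite sequence.* For a large integer $M'$, define
$$\mathbf x_s=\mathbf y_0+\iota(\bar{\mathbf x}_s-\bar{\mathbf y}_0)+M'Nm^s\mathbf w_0 .$$
This sequence has the required form, and $h\mathbf x_s=\bar{\mathbf x}_s$. For large $s$ we have $\bar{\mathbf x}_s-\bar{\mathbf y}_0\in N\mathbb Z^{\bar n}$. Together with (6), this gives $\mathbf x_s\equiv\mathbf y_0\equiv\mathbf y_m$ modulo $N\mathbb Z^n$.

The condition on the forms in $\Phi_0$ is inherited from the quotient. For any other $\varphi\in\Phi$, the value $\varphi(\mathbf x_s,\mathbf x_{s+1})$ is a polynomial in $s$ plus
$$m^s\bigl(\kappa_\varphi+M'N\varphi(\mathbf w_0,m\mathbf w_0)\bigr),$$
where $\kappa_\varphi$ does not depend on $M'$ or $s$. For large $M'$ the bracket has sign $\sigma_\varphi$. As $m\ge2$, it follows that $\sigma_\varphi\varphi(\mathbf x_s,\mathbf x_{s+1})\to\infty$. In view of (7), the proof is complete. ∎

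**Theorem 4.3.** *For a rational SLC loop $\mathcal Q$, the following are equivalent.*

1. *$\mathcal Q$ has a MΦRF.*
2. *$\mathcal Q$ is contained in a definable, transitive, well-founded relation.*
3. *$\mathcal Q$ has a definable DTI.*
4. *$\mathcal Q^e$ has a definable DTI for some $e\ge1$.*

*The same holds when variables range over the reals, with all coefficients and constants still rational.*

*Proof.* Assume item 1, and take a nested ranking function $\langle f_1,\dots,f_d\rangle$. The *phase* of $\mathbf x$ is the least $i$ with $f_i(\mathbf x)\ge0$, if there is one. Let $\mathbf x\succ\mathbf x'$ mean that $\mathbf x$ has a phase $i$ and that $\Delta f_j(\mathbf x'')\ge1$ for all $j\le i$.

This relation is definable, and it contains $\mathcal Q$ by (4). The phase cannot decrease along $\succ$, which gives transitivity. In an infinite chain the phase would stabilize at some $i$, and $f_i$ would stay non-negative while losing at least $1$ at each step. So $\succ$ is well-founded, and item 2 holds.

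Clearly item 2 implies item 3, which implies item 4.

Let $T_1,\dots,T_k$ be a definable DTI for $\mathcal Q^e$, and suppose that $\mathcal Q$ has no MΦRF. Take $\Phi$ and $N$ from Lemma 4.1, and apply Lemma 4.2 with $m=em_0$. The pair $(\mathbf y_0,\mathbf y_m)$ belongs to $(\mathcal Q^e)^+$, and hence to some $T_i$. Then $(\mathbf x_s,\mathbf x_{s+1})\in T_i$ for all large $s$, contradicting well-foundedness.

Over the reals, each of the four statements implies its rational version by restriction. This yields a nested ranking function. The inequalities (4) extend to real transitions by density, and the first part of the proof gives all four statements over the reals. ∎

**Corollary 4.4.** *For SLC loops over the rationals or the reals, the existence of a definable DTI is coNP-complete. A loop that has one performs $O(1+\|\mathbf x_0\|_\infty)$ iterations from $\mathbf x_0$.*

*Proof.* The existence of a MΦRF, with no bound on the depth, is coNP-complete over both domains [16]. The iteration bound is that of [2]. ∎

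**Corollary 4.5.** *Let $\mathcal Q$ be a rational SLC loop, and let $g_1,\dots,g_k:\mathbb Q^n\to\mathbb Q$ be definable. Suppose that every transition has an index $i$ with $g_i(\mathbf x)\ge0$, $\Delta g_i(\mathbf x'')\ge1$, and $\Delta g_j(\mathbf x'')\ge0$ for $j<i$. Then $\mathcal Q$ has a MΦRF.*

*Proof.* The stated condition defines a relation that contains $\mathcal Q$. It is transitive: for two consecutive pairs, use the smaller of their indices. It is well-founded: in an infinite chain, the least index used infinitely often would give a function that is eventually non-increasing, and that infinitely often loses at least $1$ from a non-negative value. Theorem 4.3 applies. ∎

For affine $g_i$ this is the qualitative part of the equivalence in [2]. The corollary also covers functions built with case distinctions, maxima, minima and rounding.

## 5 Transition Invariants over the Integers

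For integer loops, the natural counterpart of a definable DTI is a *Presburger DTI*. Its disjuncts are subsets of $\mathbb Z^{2n}$ definable in Presburger arithmetic, and they have to cover only $I(\mathcal Q)^+$. Because Lemma 4.2 respects congruences, it applies when rational runs can be scaled to integer ones.

**Theorem 5.1.** *Let $\mathcal Q$ be given by (3) with $\mathbf c\ge0$. Then $I(\mathcal Q)$ has a Presburger DTI if and only if $\mathcal Q$ has a MΦRF.*

*Proof.* Given a MΦRF, restrict the relation $\succ$ from the proof of Theorem 4.3 to the integers.

Conversely, let $T_1,\dots,T_k$ be a Presburger DTI, and suppose that $\mathcal Q$ has no MΦRF. The $T_i$ are definable subsets of $\mathbb Q^{2n}$, so Lemmas 4.1 and 4.2 provide a run $\mathbf y_0,\dots,\mathbf y_m$ and a sequence $\mathbf x_s$. Let $D\ge1$ be a common denominator of the run. As $\mathbf c\ge0$, the states $D\mathbf y_0,\dots,D\mathbf y_m$ form an integer run, whose ends belong to some $T_i$.

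Multiplication by $D$ preserves $\approx$. Hence $(D\mathbf x_s,D\mathbf x_{s+1})\in T_i$ for all large $s$, a contradiction. ∎

The theorem covers every integer loop given by homogeneous inequalities, strict or not, since for an integer linear form "$>0$" can be written as "$\ge1$". It also shows that loop (2) has no Presburger DTI. Some restriction on the loop is necessary.

**Example 5.2.** Consider the integer loop with guard $x,y,w\ge0$, $0\le b\le1$ and update
$$x'=x+2b-1,\quad y'=y-2b+1,\quad 0\le b'\le1,\quad w'\le w-b+b',\quad w'\le w+b-b' .$$
Along a run, $w$ never increases, and it loses at least $1$ whenever $b$ changes. While $b$ is constant, either $x$ decreases at every step or $y$ does. So $T(w),T(x),T(y)$, restricted to the integers, form a DTI.

From $(x,y,w,b)=(K,0,K,0)$, the loop can transfer $K$ units between $x$ and $y$, in alternating directions, $K$ times. This takes $K^2$ iterations, so the loop has no MΦRF, even over the integers.

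## 6 The Depth of the Resulting MΦRF

We return to rational loops, and ask how many phases are needed to replace an argument that uses $k$ affine functions. The following notion admits an exact answer.

**Definition 6.1.** Affine functions $f_1,\dots,f_k$ form a *homing family* for $\mathcal Q$ if every transition satisfies $f_i(\mathbf x)\cdot\Delta f_i(\mathbf x'')>0$ for some $i$.

Thus some positive function decreases or some negative function increases, and the others are unconstrained. The condition resembles the sign characterization of P-matrices [7]. If $\mathcal Q\subseteq T(f_1)\cup\dots\cup T(f_k)$, then $f_1+1,\dots,f_k+1$ is a homing family.

The upper bound rests on an elimination that uses no subtraction.

**Lemma 6.2.** *For each $\sigma\in\{1,-1\}^k$, let $\mathbf e_\sigma\in\mathbb Q[z]^k$ have degree at most $D$, and suppose that each $\sigma_i(\mathbf e_\sigma)_i$ has non-negative coefficients. Then $\sum_\sigma p_\sigma\mathbf e_\sigma=0$ for some $p_\sigma\in\mathbb Q[z]$, not all zero, with non-negative coefficients and degree at most $(2^k-1)D$.*

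*Proof.* For $k=0$, take $p=1$. For $k>0$ and $\tau\in\{1,-1\}^{k-1}$, let $a_\tau$ and $-b_\tau$ be the last entries of $\mathbf e_{(\tau,1)}$ and $\mathbf e_{(\tau,-1)}$. If both are zero, set $a_\tau=b_\tau=1$ instead.

The vector $b_\tau\mathbf e_{(\tau,1)}+a_\tau\mathbf e_{(\tau,-1)}$ has last entry zero. Its other entries satisfy the hypothesis for $\tau$, with degree at most $2D$. By induction, these vectors have multipliers $p_\tau$ of degree at most $(2^k-2)D$. Take $p_{(\tau,1)}=p_\tau b_\tau$ and $p_{(\tau,-1)}=p_\tau a_\tau$. ∎

**Theorem 6.3.** *A rational SLC loop with a homing family of $k$ functions has a MΦRF of depth at most $2^k-1$.*

*Proof.* Fix $\sigma\in\{1,-1\}^k$. No transition satisfies $\sigma_if_i(\mathbf x)\le0$ and $\sigma_i\Delta f_i(\mathbf x'')\ge0$ for all $i$. By Farkas' lemma there are rationals $\alpha_{\sigma i},\beta_{\sigma i}\ge0$ such that, on $\mathcal Q$,
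$$u_\sigma(\mathbf x)-\Delta v_\sigma(\mathbf x'')\ge1,\qquad\text{where } u_\sigma=\sum_i\sigma_i\alpha_{\sigma i}f_i,\quad v_\sigma=\sum_i\sigma_i\beta_{\sigma i}f_i .$$

Apply Lemma 6.2 with $(\mathbf e_\sigma)_i=\sigma_i(\alpha_{\sigma i}+\beta_{\sigma i}z)$ and $D=1$. The resulting multipliers satisfy $\sum_\sigma p_\sigma(u_\sigma+zv_\sigma)=0$. After dividing them by the largest common power of $z$, we have $\sum_\sigma p_\sigma(0)>0$. Lemma 2.3 completes the proof. ∎

For the lower bound we need two lemmas. The first is a special case of the characterization of depth in [1].

**Lemma 6.4.** *Consider a loop with polyhedral guard $\mathcal G$ and update $\mathbf x'=\mathbf x+S\mathbf x$. Suppose that $\mathbf x\in\mathcal G$, and that $S\mathbf x,\dots,S^e\mathbf x$ are recession directions of $\mathcal G$. Then the loop has no MΦRF of depth at most $e$.*

*Proof.* Otherwise there is a nested ranking function $\langle f_1,\dots,f_d\rangle$ with $1\le d\le e$. Let $\ell_i$ be the linear part of $f_i$. At $\mathbf x$, condition (4) gives $\ell_1(S\mathbf x)\le-1$. For $2\le i\le d$, along the ray from $\mathbf x$ in direction $S^{i-1}\mathbf x$, it gives $\ell_i(S^i\mathbf x)\le\ell_{i-1}(S^{i-1}\mathbf x)$.

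Hence $\ell_d(S^d\mathbf x)\le-1$. So $f_d$ becomes negative along the ray in direction $S^d\mathbf x$, contrary to (4). ∎

Call two real vectors *opposed* if in some coordinate one is positive and the other negative. The next construction follows the reflected Gray code.

**Lemma 6.5.** *Let $k\ge1$ and $d=2^k-1$. There are $\mathbf a_0,\dots,\mathbf a_d\in\mathbb Q^k$ and a rational $\gamma\in(0,1)$ with the following property. Let $0\le m<d$, and let $\alpha,\beta$ be probability vectors on $\{0,\dots,d\}$ such that*
$$\sum_{t>m}\alpha_t\le\gamma,\qquad\sum_{t\le m}\beta_t\le\gamma .$$
*Then in some coordinate, $\sum_t\alpha_t\mathbf a_t$ and $\sum_t\beta_t\mathbf a_t$ have opposite signs and absolute values at least $\gamma$.*

*Proof.* It suffices to find vectors such that, for each $m$, every point of the real convex hull of $\mathbf a_0,\dots,\mathbf a_m$ is opposed to every point of the real convex hull of $\mathbf a_{m+1},\dots,\mathbf a_d$. A suitable $\gamma$ then exists by compactness. For $k=1$, take $1$ and $-1$.

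Given $\mathbf a_0,\dots,\mathbf a_d$ and $\gamma$ for $k$, define vectors in $\mathbb Q^{k+1}$ by
$$\mathbf b_t=(\mathbf a_t,\gamma^t),\qquad\mathbf b_{2d+1-t}=(\mathbf a_t,-\gamma^t)\qquad(0\le t\le d).$$
Reversing this list only negates the last coordinate, so we may assume $m\le d$. Let $\mathbf x$ be a convex combination of $\mathbf b_0,\dots,\mathbf b_m$, and let
$$\mathbf y=\sum_{t=m+1}^d\beta_t(\mathbf a_t,\gamma^t)+\sum_{t=0}^d\beta'_t(\mathbf a_t,-\gamma^t)$$
be a convex combination of the remaining vectors.

The last coordinate of $\mathbf x$ is positive, so we are done if that of $\mathbf y$ is negative. Otherwise $m<d$ and
$$\gamma^m\sum_{t\le m}\beta'_t\le\sum_{t>m}\beta_t\gamma^t\le\gamma^{m+1}.$$
Thus the first $k$ coordinates of $\mathbf y$ are a convex combination of the $\mathbf a_t$ with weight at most $\gamma$ on the indices $t\le m$. By the induction hypothesis, $\mathbf x$ and $\mathbf y$ are opposed. ∎

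**Theorem 6.6.** *Let $k\ge1$ and $d=2^k-1$, and let $\mathcal L_d$ be the rational loop*
$$\texttt{while }(x_0\ge1,\ x_1,\dots,x_{d-1}\ge0,\ x_d=0)\ \texttt{ do }\ x_0'=x_0,\ \ x_t'=x_t+x_{t-1}\ \ (1\le t\le d).$$
*This loop has no MΦRF of depth less than $d$. It has a homing family $f_1,\dots,f_k$ such that the $2k$ relations $T(f_i)$ and $T(-f_i)$ form a DTI.*

*Proof.* The update is $\mathbf x'=\mathbf x+S\mathbf x$, where $S(x_0,\dots,x_d)=(0,x_0,\dots,x_{d-1})$. Lemma 6.4, with $\mathbf x=(1,0,\dots,0)$ and $e=d-1$, gives the first claim.

Take $\mathbf a_t$ and $\gamma$ from Lemma 6.5, let $M=d/\gamma>1$, and define
$$(f_1(\mathbf x),\dots,f_k(\mathbf x))=\frac1\gamma\sum_{t=0}^dM^{t^2}x_t\,\mathbf a_t .$$
Call $M^{t^2}x_t$ the *weight* of $\mathbf x$ at index $t$. Let $(\mathbf x,\mathbf x')\in\mathcal L_d^{\,e}$ with $e\ge1$, so that
$$\mathbf x'-\mathbf x=\sum_{j=1}^e\binom ejS^j\mathbf x .$$

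Choose $m$ to maximize $M^{m^2+m}x_m$. Then $x_m>0$. Also $m+e\le d$: otherwise the state reached after $d-m$ steps would satisfy the guard, although its last coordinate is at least $x_m$.

For $t>m$, the choice of $m$ gives $M^{t^2}x_t\le M^{-1}M^{m^2}x_m$. So at most a fraction $d/M=\gamma$ of the weight of $\mathbf x$ lies at indices greater than $m$.

For $1\le j\le e$ and $t\le m$, the weight of $S^j\mathbf x$ at index $t+j$ is
$$M^{(t+j)^2}x_t=M^{t^2+t}x_t\cdot M^{(2j-1)t+j^2}.$$
When $t<m$, this is at most $M^{-1}$ times the weight at index $m+j$. So at most a fraction $\gamma$ of the weight of $S^j\mathbf x$ lies at indices up to $m$. The same then holds for the positive combination $\mathbf x'-\mathbf x$.

Both $\mathbf x$ and $\mathbf x'-\mathbf x$ have total weight at least $1$, because $x_0\ge1$ and $x_1'-x_1=ex_0$. Apply Lemma 6.5 to their normalized weights. It gives an $i$ for which $f_i(\mathbf x)$ and $f_i(\mathbf x'-\mathbf x)=-\Delta f_i(\mathbf x'')$ have opposite signs and absolute values at least $1$. Hence $f_i(\mathbf x)\Delta f_i(\mathbf x'')>0$, and $\mathbf x''\in T(f_i)\cup T(-f_i)$. ∎

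**Corollary 6.7.** *Among rational SLC loops with a homing family of $k$ functions, the largest minimal depth of a MΦRF is exactly $2^k-1$. Among those with a DTI of at most $k$ linearly ranked disjuncts, it lies between $2^{\lfloor k/2\rfloor}-1$ and $2^k-1$.*

By [2], the lower bounds apply to lexicographic-linear ranking functions as well. For the general DTIs of Theorem 4.3, the number of disjuncts does not bound the depth at all.

**Example 6.8.** For $d\ge1$, let $K=2^{d+2}$ and consider
$$\texttt{while }(1\le y\le x\le K^dy)\ \texttt{ do }\ x'=2x,\ y'=(K+1)y .$$
By Lemma 6.4, applied to the state $(K^d,1)$, every MΦRF has depth greater than $d$. A run of length $e$ satisfies $(K/2)^{e-1}\le K^d$, so $e\le d+1$. The transitive closure is therefore contained in the single polyhedron
$$T=\{1\le y\le x,\ \ x'\le (K/2)x,\ \ y'\ge Ky\}.$$
This relation is well-founded, since along a chain the ratio $x/y$ is at least halved at each step and must remain at least $1$.

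Note that $T$ contains the loop obtained by dropping the constraint $x\le K^dy$. That loop has no MΦRF, by Lemma 6.4 applied to $(K^e,1)$ for every $e$. Hence, by Theorem 6.3, $T$ is not covered by finitely many linearly ranked relations.

## 7 Conclusion

For rational and real SLC loops, MΦRFs are exactly as strong as well-founded orders and DTIs in linear arithmetic. A prover that searches for a definable DTI can therefore succeed only on loops that have a MΦRF, whatever method it uses to show that the disjuncts are well-founded. To rank a loop such as (2) one has to leave linear arithmetic, as the ratios of affine functions in [11] do. What transition invariants can offer is a proof with fewer components, and for linearly ranked disjuncts the largest possible saving is singly exponential.

The restriction to non-strict constraints is needed in Theorem 4.3. The relation $0<y\le x,\ x'\le x/2,\ y'=y$ is definable, transitive and well-founded. It has no MΦRF, since its displacements can be arbitrarily small.

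Two questions remain. Our depth bound is exact for homing families, but for DTIs with $k$ linearly ranked disjuncts we have only placed the base of the exponential between $\sqrt2$ and $2$. We also have no characterization of the integer loops with a Presburger DTI beyond the class in Theorem 5.1. By Example 5.2, such a characterization must allow super-linear running times.
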